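# Optimal Mean-Shift Clustering with Calibrated Random Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-shift algorithms are usually considered unfit for high-dimensional data, where samples are too scarce for density estimation. We show that a suitable random bandwidth policy removes this obstacle. Calibrated Random Mean-Shift (CRMS) is a blurring mean-shift that draws a random level at each iteration and adjusts the radius of every point to that level. It knows neither the number of classes nor the noise variance. On Gaussian mixtures with two classes of any proportions, and more generally with isotropically placed centers, it recovers all classes exactly down to the information-theoretic threshold, constant included. For $n$ points in dimension $d\le n$, this threshold is a separation of $\sqrt{8\log n}$ standard deviations. The result extends to dimensions exponentially larger than $n$. In contrast, the blurring, stochastic and doubly stochastic mean-shifts all need a separation of order $\sqrt d$. We also prove that CRMS loses its optimality if its level is held fixed.

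## 1. Introduction

The mean-shift [1] and the blurring mean-shift (BMS) [2] cluster a sample by repeated local averaging, without being told the number of clusters. The stochastic mean-shift (SMS) [3] moves one random point at a time. Trigano, Sepulcre and Lapidot [4] recently introduced the doubly stochastic mean-shift (DSMS), whose bandwidth also moves randomly inside a fixed interval. They proved that clusters form almost surely, and observed in experiments that the random bandwidth reduces over-segmentation on scarce data. They left open how the bandwidth should be sampled, as a function of the data, for the clustering to be optimal.

Convergence theorems [3–6] do not say whether the limiting clusters are the true classes. The standard test of this is a mixture of spherical Gaussians with variance $\sigma^2$ and separation $\Delta$ in $\mathbb R^d$. For mean-shift, the argument of Huang, Fu and Sidiropoulos [7] assumes $\Delta>2\sigma\sqrt d$, and Pastor et al. [8] let the separation diverge in fixed dimension. Other distance-based methods reach roughly $\sigma d^{1/4}$ [9]. The statistical limit is far lower. For $K$ equal classes, Ndaoud [10] (for $K=2$) and Chen and Yang [11] located the cutoff for exact recovery at

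$$\Delta^2=4\sigma^2\Big(1+\sqrt{1+\tfrac{Kd}{n\log n}}\Big)\log n. \tag{1}$$

It is attained by spectral and semidefinite methods [10–12]. To our knowledge, no mean-shift algorithm was known to approach it.

This paper gives a bandwidth sampling strategy under which blurring mean-shift reaches the optimal threshold whenever the centers are isotropic in their affine span (Theorems 1 and 2). For every other fixed configuration of centers, a separation $\sigma d^\kappa$ with any $\kappa>0$ suffices when $d\le n$. BMS, SMS and DSMS cannot recover the classes reliably when $\Delta=o(\sigma\sqrt d)$, however they are tuned (Theorem 3). Finally, without its randomization our strategy misses the threshold (Theorem 4).

Several ingredients are borrowed. Point-dependent bandwidths are classical [13]. Our weights are projections on a simplex, as in adaptive-neighbor graphs [14] and sparsemax [15]. Carreira-Perpiñán [16] showed that Gaussian BMS shrinks a Gaussian population cubically, and related it to spectral clustering. Proposition 1 is an exact finite-sample counterpart of that law. We study eigenvectors by rotational invariance, as in [17], and our lower bound uses a Gaussian prior, as in [10].

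Section 2 presents the algorithm, Section 3 its guarantees, and Section 4 the converse results. All proofs are in the appendix.

## 2. Calibrated random mean-shift

Table 1 collects the notation. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The constants $C,c_0>0$ do not depend on $n$.

**Table 1.** Main notations.

| Notation | Significance |
|---|---|
| $x_1,\dots,x_n\in\mathbb R^d$ | the current state |
| $\bar x,\ \Sigma,\ V=\operatorname{tr}\Sigma$ | its mean, covariance matrix and total variance |
| $c(i)\in[K]$ | the true class of point $i$ |
| $n_c,\ \bar x_c$ | the size and current mean of class $c$ |
| $\lVert v\rVert_Q^2$ | $v^\top Qv$ |
| $N,\ N'$ | $\min(n,d),\ \max(n,d)$ |
| $[\theta_{\min},\theta_{\max}]$ | the range of the random level |

**Definition 1.** A run achieves *exact recovery* if every point converges, and two points have the same limit if and only if they belong to the same class.

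In particular, exact recovery forbids even one spurious singleton cluster.

### 2.1. Blurring, stochastic and doubly stochastic mean-shift

Let $g$ be a weight function that is non-increasing, positive on $[0,1)$ and zero on $[1,\infty)$, with $g(0)=1$. This covers all the kernels of [4]. The mean-shift operator is

$$\mathcal S_h(x)=\frac{\sum_j g(\|x-x_j\|^2/h^2)\,x_j}{\sum_j g(\|x-x_j\|^2/h^2)}.$$

BMS applies $\mathcal S_h$ to all points simultaneously. SMS applies it to one uniformly chosen point. DSMS does the same with a bandwidth $h_k$ such that $h_k^{-2}$ is a martingale independent of the chosen indices.

### 2.2. Calibrated random bandwidths

CRMS uses the biweight kernel, for which $g(u)=(1-u)_+$.

> **Algorithm 1 (CRMS).** At iteration $k=0,1,\dots$, as long as $V>0$:
>
> 1. Draw a level $\theta=\theta_k$ independently, with $\log\theta$ uniform on $[\log\theta_{\min},\log\theta_{\max}]$.
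> 2. For each $i$, let $h_i>0$ be the unique solution of
> $$\frac1n\sum_{j=1}^n\big(h_i^2-\|x_i-x_j\|^2\big)_+=\theta V. \tag{2}$$
> 3. Replace every $x_i$ simultaneously by $x_i'=\mathcal S_{h_i}(x_i)$.

By (2), an outlier receives a radius large enough to reach other points, and all radii shrink with the cloud. The algorithm commutes with translations, rotations and dilations. We assume that

$$\theta_{\max}\to0,\qquad \theta_{\min}^3\log n\to\infty,\qquad \theta_{\max}/\theta_{\min}\to\infty. \tag{3}$$

One admissible range is $[(\log n)^{-1/4},(\log n)^{-1/8}]$, which depends on the sample size alone.

## 3. Theoretical results

### 3.1. Three properties of the calibrated update

The results of this subsection are deterministic. The first says that when every point sees all the others, one iteration cubes the singular values of the data exactly.

**Proposition 1.** *Suppose that $\bar x=0$, and let $X$ be the matrix with rows $x_i^\top$. If*

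$$2x_i\cdot x_j-\|x_j\|^2+V\ge-\theta V\quad\text{for all } i,j, \tag{4}$$

*then the next state, once centered, has matrix $\frac{2}{n\theta V}XX^\top X$.*

The second describes an iteration in which the classes have become visible.

**Proposition 2.** *Fix $i$, and let $D_1,\dots,D_K$ and $e\ge 0$ satisfy*

$$\frac1n\sum_j\big(\|x_i-x_j\|^2-D_{c(j)}\big)^2\le e^2.$$

*Put $\beta_c=\frac{n_c}{n}\big(u-\frac{D_c}{\theta V}\big)_+$, with $u$ chosen so that $\sum_c\beta_c=1$. Then*

$$\Big\|x_i'-\sum_c\beta_c\bar x_c\Big\|\le\frac{e\,\|\Sigma\|^{1/2}}{\theta V}.$$

*Moreover, $\beta_c=1$ if $D_{c'}-D_c\ge\theta Vn/n_c$ for all $c'\ne c$.*

The third says that tight, separated classes survive all later draws.

**Proposition 3.** *Let $K\ge2$ and $\underline\pi=\min_c n_c/n$. Suppose that the classes have diameters at most $\rho$, their convex hulls are at mutual distances at least $D>0$, and the state has diameter at most $D'$. Suppose also that*

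$$2\rho^2\le\theta_{\min}\underline\pi^2D^2,\qquad \rho^2+\theta_{\max}D'^2/\underline\pi\le D^2.$$

*Then, from this iteration on, the neighborhood of every point is exactly its class, and each iteration at least halves every class diameter. In particular, the run achieves exact recovery.*

### 3.2. Clustering and convergence results for CRMS

Fix $K\ge2$, proportions $\pi_c>0$ and distinct points $m_1,\dots,m_K\in\mathbb R^r$ such that

$$\sum_c\pi_cm_c=0,\qquad \sum_c\pi_cm_cm_c^\top=\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_r),\qquad 1=\ell_1\ge\dots\ge\ell_r>0.$$

Every configuration of distinct centers has this form up to a similarity. The sample is

$$x_i=\mu+\sigma\sqrt\lambda\,O\,m_{c(i)}+\sigma z_i,\qquad z_i\ \text{i.i.d. } \mathcal N(0,I_d), \tag{5}$$

where $O$ is a $d\times r$ matrix and $\mu,\sigma,\lambda,O,d$ may depend on $n$. We assume throughout that

$$O^\top O=I+o\Big(\frac1{\log n}\Big),\qquad \frac{n_c}{n}=\pi_c+o\Big(\frac1{\log n}\Big),\qquad \frac{\log d}{\log\log n}\to\infty,\qquad d\le e^n. \tag{6}$$

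Independent random labels satisfy the second condition w.h.p.

Let $P$ be the projection on the eigenspace of $\Lambda$ for the eigenvalue $1$, and define

$$\delta=\min_{c\ne c'}\|P(m_c-m_{c'})\|,\qquad \varepsilon^2=\frac1\lambda+\frac{d}{n\lambda^2},\qquad \mathrm{SNR}=\frac{\delta^2}{\varepsilon^2}.$$

We call the mixture *isotropic* if $\Lambda=I$. Examples are two classes with any proportions, collinear classes, and equal classes at the vertices of a regular simplex or polygon. The minimal distance between centers is then $\Delta\sim\sigma\sqrt\lambda\,\delta$.

We consider two alternative hypotheses, in which $\alpha,\kappa>0$ are arbitrary constants:

- **(H1)** $\mathrm{SNR}\ge(8+\alpha)\log n$;
- **(H2)** $\lambda\ge N^\kappa(1+d/n)$.

Let $A$ be the Gram matrix of the centered sample, with eigenvalues $a_1\ge a_2\ge\cdots$. If Proposition 1 applies to the first $k$ iterations, then the centered state can be rescaled to have $\|\Sigma\|=1$. Its Gram matrix and variance are then

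$$G^{(k)}=n\,(A/a_1)^{3^k},\qquad V_k=\tfrac1n\operatorname{tr}G^{(k)}\ge1.$$

Let $k_0=\min\{k:V_k\le\log n\}$. These objects depend on the sample only. The next lemma shows that $G^{(k)}$ consists of a low-dimensional signal and nearly orthogonal noise vectors of equal length.

**Lemma 1.** *Assume (H1) or (H2). W.h.p. there are vectors $\zeta_i\in\mathbb R^r$, positive semidefinite matrices $Q_k$ and numbers $b_k\in[0,2V_k]$ with the following properties.*

1) *$3^{k_0}\le C(1+\sqrt{d/n})\log n$ and $V_{k_0+1}\le r+1$.*

2) *$\|\zeta_i\|\le C$ and $\frac1n\sum_i\|\zeta_i-m_{c(i)}\|^2\le C/\log n$. For $k\le k_0+1$, we have $\|Q_k\|\le C$ and*
$$\max_{i,j}\big|G^{(k)}_{ij}-\zeta_i^\top Q_k\zeta_j-b_k\mathbf 1_{i=j}\big|\le V_k/\log^2n.$$

3) *For $k\in\{k_0,k_0+1\}$, every $i$ and every $c'\ne c=c(i)$,*
$$\|m_c-m_{c'}\|_{Q_k}^2\ge c_0,\qquad \|\zeta_i-m_{c'}\|^2_{Q_k}-\|\zeta_i-m_c\|^2_{Q_k}\ge c_0.$$

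We can now state the main result.

**Theorem 1.** *Assume (3), and either (H1) or (H2). Then CRMS achieves exact recovery w.h.p. More precisely, after at most*

$$\log_3\log n+\tfrac12\log_3(1+d/n)+C$$

*iterations, the neighborhood of every point is exactly its class and remains so forever. Each later iteration at least halves the class diameters.*

For two classes, $\sigma^2\lambda\sim\pi_1\pi_2\Delta^2$. The boundary $\mathrm{SNR}=8\log n$ then reads

$$\Delta^2=4\sigma^2\Big(1+\sqrt{1+\tfrac{d}{2\pi_1\pi_2\,n\log n}}\Big)\log n.$$

For $K$ equal and equidistant classes, $\sigma^2\lambda\sim\Delta^2/(2K)$, and the boundary is exactly (1). Whenever $\delta>0$, which is the generic case, (H1) requires the same order of separation. Hypothesis (H2) covers all configurations, including those with $\delta=0$.

### 3.3. Practical convergence diagnosis

Proposition 3 holds for any partition, and its conditions can be checked on the current state. One may therefore stop as soon as the neighborhoods form a partition satisfying them, since that partition is then final.

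Equation (2) is solved by sorting, so an iteration costs $O(n^2(d+\log n))$ operations. For $d\le n$, Theorem 1 needs only $O(\log\log n)$ iterations. The cloud shrinks quickly and should be recentered and rescaled after each iteration, which does not change the clusters.

## 4. Optimality and comparisons

### 4.1. Comparison with arbitrary algorithms

For isotropic mixtures, no method improves on the constant $8$.

**Theorem 2.** *Let $\Lambda=I$ and $\mathrm{SNR}/\log n\to8-\alpha$ with $0<\alpha<8$. Assign the labels uniformly at random with the given class sizes. Let $O$ have independent $\mathcal N(0,1/d)$ entries, so that (6) holds w.h.p. Then every estimator finds the true partition with probability $o(1)$, even if it knows all parameters except $O$ and the labels.*

For equal class sizes, lower bounds of this type are due to [10, 11]. We include a proof in order to cover all proportions and all isotropic configurations.

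### 4.2. Comparison with BMS, SMS and DSMS

**Theorem 3.** *Suppose that $\lambda=o(d)$, that is, the centers are at mutual distances $o(\sigma\sqrt d)$. Let $g$ be any weight function as in Section 2.1.*

1) *BMS and SMS achieve exact recovery with probability $o(1)$, even if their bandwidth is an arbitrary function of the sample.*

2) *DSMS achieves exact recovery with probability at most $7/8+o(1)$, for every choice of its parameters. The same bound holds, with simultaneous or single-point updates, whenever $(h_k^{-2})$ is, given the sample, a supermartingale independent of the indices.*

For $d=n$, these algorithms thus need a separation of order $\sigma\sqrt n$, whereas CRMS recovers isotropic mixtures just above $\sigma\sqrt{8\log n}$.

### 4.3. Influence of the range

The last condition in (3) cannot simply be dropped.

**Theorem 4.** *Let $\theta_{\min}=\theta_{\max}=\theta$, with $\theta\to0$ and $\theta^3\log n\to\infty$. There are two-class mixtures satisfying (6), with $\mathrm{SNR}\sim16\log n$, on which Algorithm 1 achieves exact recovery with probability $o(1)$.*

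The cause is a resonance. An iteration with $\theta V_k\gg1$ removes noise, and one with $\theta V_k\ll1$ assigns points to the nearest class. An iteration with $\theta V_k$ of order one can displace the boundary between classes. A fixed level meets this situation in some dimensions, while a random level avoids it w.h.p. in each dimension.

## 5. Conclusion

With calibrated random bandwidths, blurring mean-shift finds the number of classes and every label at the information-theoretic limit of isotropic Gaussian mixtures. This holds even when the sample is much smaller than the dimension, and it answers, for this model, the optimality question raised in [4].

The positive results are asymptotic and use simultaneous updates with the biweight kernel. We do not know whether a comparably simple policy works with single-point updates. We also do not claim the optimal constant for non-isotropic centers, or the optimal order when $\delta=0$.

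## Appendix A. Proofs of Propositions 1–3

**Proposition 1.** Take $h_i^2=\|x_i\|^2+(1+\theta)V$. Then

$$h_i^2-\|x_i-x_j\|^2=\theta V+V-\|x_j\|^2+2x_i\cdot x_j.$$

These numbers are non-negative by (4), and their mean over $j$ is $\theta V$. Hence $h_i$ solves (2), and

$$x_i'=\frac{2}{n\theta V}\sum_j(x_i\cdot x_j)x_j-\frac1{n\theta V}\sum_j\|x_j\|^2x_j.$$

The first term has mean zero over $i$, and the second does not depend on $i$. ∎

**Proposition 2.** Equip $\mathbb R^n$ with $\langle y,y'\rangle=\frac1n\sum_jy_jy_j'$. The projection of $y$ on the convex set $\{w\ge0:\langle w,\mathbf 1\rangle=1\}$ is $(y+u\mathbf 1)_+$, where $u$ normalizes the mean.

Let $w$ and $w^0$ be the projections of $(-\|x_i-x_j\|^2/\theta V)_j$ and $(-D_{c(j)}/\theta V)_j$. Then $x_i'=\frac1n\sum_jw_jx_j$ and $\sum_c\beta_c\bar x_c=\frac1n\sum_jw_j^0x_j$. Projections are non-expansive, so $w-w^0$ has norm at most $e/\theta V$. For a unit vector $v$, Cauchy–Schwarz gives

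$$v\cdot\Big(x_i'-\sum_c\beta_c\bar x_c\Big)=\frac1n\sum_j(w_j-w_j^0)\,v\cdot(x_j-\bar x)\le\frac{e\,\|\Sigma\|^{1/2}}{\theta V}.$$

For the last assertion, take $u=D_c/\theta V+n/n_c$. ∎

**Proposition 3.** Since $V=n^{-2}\sum_{i<j}\|x_i-x_j\|^2$, we have $\underline\pi^2D^2\le V\le D'^2$. Equation (2) gives $\underline\pi(h_i^2-\rho^2)\le\theta V\le h_i^2$, and therefore $2\rho^2\le h_i^2\le D^2$.

A point of class $c$ thus sees exactly its class, and gives each member a normalized weight of at least $1/(2n_c)$. Its new position is the midpoint of $\bar x_c$ and a point of the class hull. So the hulls are nested, their diameters are at least halved, and the hypotheses persist. ∎

## Appendix B. Proof of Lemma 1

Take $\sigma=1$. All estimates hold w.h.p., and matrix errors are in operator norm. Both hypotheses imply $\varepsilon^2=O(1/\log n)$, and (H2) implies $\varepsilon^2\log n\to0$. We use two standard facts.

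- **(F1)** The singular values of a $u\times v$ standard Gaussian matrix, $u\ge v$, lie within $\sqrt v+y$ of $\sqrt u$ with probability at least $1-2e^{-y^2/2}$ [18].
- **(F2)** Let $v$ be uniform on the unit sphere of $\mathbb R^{n'}$, with $n'\sim n$. For a fixed vector $y$ and symmetric matrix $F$, with probability at least $1-n^{-5}$,
$$|v\cdot y|\le C\|y\|\sqrt{\tfrac{\log n}{n}},\qquad \Big|v^\top Fv-\frac{\operatorname{tr}F}{n'}\Big|\le C\|F\|_{\mathrm F}\frac{\log n}{n}.$$
This follows by normalizing a Gaussian vector and applying the Hanson–Wright inequality [19].

**Step 1: block form.** Let $M$ have rows $(m_{c(i)}-\bar m)^\top$, where $\bar m=\frac1n\sum_im_{c(i)}=o(1/\log n)$. Put

$$\Lambda_n=M^\top M/n=\Lambda+o(1/\log n),\qquad \Phi=M(n\Lambda_n)^{-1/2}.$$

Complete the columns of $\Phi$ to an orthonormal basis $(\Phi,\Psi)$ of $\mathbf 1^\perp$. The matrix $\Psi$ has $n'=n-r-1$ columns. The centered data matrix is $\Phi Y+\Psi Z$, where $Y=\sqrt{n\lambda}\,\Lambda_n^{1/2}O^\top+Z_0$ and $Z_0,Z$ are independent standard Gaussian matrices.

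In this basis, $\Omega=(A-dI)/(n\lambda)$ has blocks

$$\Omega_{11}=\frac{YY^\top-dI}{n\lambda},\qquad \Omega_{12}=\frac{YZ^\top}{n\lambda},\qquad \Omega_{22}=\frac{ZZ^\top-dI}{n\lambda}.$$

The entries of $\Omega_{11}$ have standard deviation $O(\varepsilon/\sqrt n)$. Given $Y$, the columns of $YZ^\top$ are independent $\mathcal N(0,YY^\top)$ vectors. By (F1), $\|ZZ^\top-dI\|=O(n+\sqrt{nd})$. Hence

$$\Omega_{11}=\Lambda+o\Big(\frac1{\log n}\Big),\qquad \Omega_{12}\Omega_{12}^\top=\frac\Lambda\lambda+\frac{d}{n\lambda^2}I+o(\varepsilon^2),\qquad \|\Omega_{22}\|=O(\varepsilon). \tag{7}$$

**Step 2: leading eigenvalues.** Write $a_l=d+n\lambda\omega_l$. By (7) and Weyl's inequality, $\omega_l=\ell_l+o(1)$ for $l\le r$, and $\omega_l=o(1)$ uniformly for $l>r$.

For $l\le r$, write the corresponding unit eigenvector as $u_l=\Phi R_l+\Psi\Xi_l$. The eigenvalue equation gives

$$\Xi_l=(\omega_l-\Omega_{22})^{-1}\Omega_{12}^\top R_l,\qquad \omega_lR_l=\big[\Omega_{11}+\Omega_{12}(\omega_l-\Omega_{22})^{-1}\Omega_{12}^\top\big]R_l. \tag{8}$$

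If $\ell_l=1$, the bracket equals $\Lambda+\Lambda/\lambda+\frac{d}{n\lambda^2}I+o(1/\log n)$. Therefore

$$\omega_l=1+\varepsilon^2+o(1/\log n)\quad\text{whenever }\ell_l=1. \tag{9}$$

Let $R$ and $\Xi$ be the matrices with columns $R_l$ and $\Xi_l$. By (8), $R^\top R=I+o(1)$ and $\Lambda R=R\Lambda+o(1)$. It follows that

$$RPR^\top=P+o(1),\qquad \Gamma:=\Xi R^{-1}\Lambda_n^{1/2}=\Omega_{12}^\top\Lambda^{-1/2}+o(\varepsilon). \tag{10}$$

In particular $\|\Gamma\|=O(\varepsilon)$, and $\|\Gamma v\|=(1+o(1))\varepsilon\|v\|$ when $Pv=v$.

**Step 3: no noise direction dominates.** Let $s=\lfloor N/4\rfloor$. Apply interlacing and (F1) to $Z$, and to a submatrix of $Z$ with $s$ columns (if $d\le n$) or $s$ rows (if $d>n$). This gives

$$\big(\sqrt{N'}-\tfrac34\sqrt N\big)^2\le a_s\le a_{r+1}\le\big(\sqrt{N'}+2\sqrt N\big)^2. \tag{11}$$

Thus $a_{r+1}/a_s\le1+C\sqrt{N/N'}$. On the other hand, $n\lambda\ge\sqrt{NN'}/\varepsilon$, so

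$$\frac{a_1}{a_{r+1}}\ge1+\frac{n\lambda}{10N'}\ge1+\frac{\sqrt{N/N'}}{10\,\varepsilon}.$$

Hence $a_1a_s\ge a_{r+1}^2$. Write $p=3^k$ and $q_l=(a_l/a_1)^p$, so that $V_k=\sum_lq_l$. For every $k$,

$$V_k\ge1+(s-1)q_s\ge2\sqrt{(s-1)q_s}\ge2\sqrt{s-1}\;q_{r+1}. \tag{12}$$

**Step 4: assertion 1).** Put $t=n\lambda\omega_1/a_1\in(0,1)$. Then

$$a_l/a_1=1-t(1-\omega_l/\omega_1),\qquad 1/t\le1+2\sqrt{d/n}. \tag{13}$$

In particular $q_{r+1}\le e^{-pt/2}$, so $k_0$ is finite. Since $A$ has rank at most $N$,

$$Nq_{r+1}\ge V_k-r\ge1\quad\text{for }k<k_0. \tag{14}$$

Therefore $3^{k_0}t\le6\log n$, which gives the first bound. Using (12) at $k=k_0$,

$$V_{k_0+1}\le r+q_{r+1}^2V_{k_0}\le r+C\log^3n/N\le r+1.$$

**Step 5: assertion 2).** Let $\psi_i^\top$ be the rows of $\Psi$, and define

$$\xi_i=\sqrt n\,\Gamma^\top\psi_i,\qquad \zeta_i=m_{c(i)}-\bar m+\xi_i,\qquad Q_k=\Lambda_n^{-1/2}R\operatorname{diag}(q_1,\dots,q_r)R^\top\Lambda_n^{-1/2}.$$

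Then $G^{(k)}_{ij}=\zeta_i^\top Q_k\zeta_j+B_{ij}$ exactly, where $B=n\sum_{l>r}q_lu_lu_l^\top$. Also $\|Q_k\|\le C$ and $\frac1n\sum_i\|\xi_i\|^2=\|\Gamma\|_{\mathrm F}^2=O(\varepsilon^2)$.

The law of the sample is unchanged if $Z$ is replaced by $HZ$, with $H$ an independent Haar orthogonal matrix. This preserves the eigenvalues and $R$, and replaces $\Gamma$ by $H\Gamma$. We condition on $(Y,Z)$ and use the randomness of $H$.

Write the $i$th coordinate vector of $\mathbb R^n$ as $f_i+\Psi\psi_i$. Then $\|f_i\|^2=O(1/n)$ and $\psi_i\cdot\psi_j=\mathbf 1_{i=j}+O(1/n)$. After the rotation, $B_{ij}$ becomes

$$(f_i+\Psi H^\top\psi_i)^\top B\,(f_j+\Psi H^\top\psi_j).$$

Put $b_k=\operatorname{tr}(\Psi^\top B\Psi)/n'\in[0,2V_k]$. By (12), $\|B\|_{\mathrm F}^2\le n^2q_{r+1}V_k\le Cn^2N^{-1/2}V_k^2$. Expanding the product, and using (F2) with polarization, we obtain

$$|B_{ij}-b_k\mathbf 1_{i=j}|\le C\frac{\log n}{n}\|B\|_{\mathrm F}\le CN^{-1/4}(\log n)V_k\le V_k/\log^2n.$$

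Since $k_0\le n$ by assertion 1) and (6), a union bound covers all $i,j$ and all $k\le k_0+1$.

Next fix $v\ne0$. The direction of $H\Gamma v$ is uniform, so it can be represented as $\Psi^\top\chi/\|\Psi^\top\chi\|$ with $\chi\sim\mathcal N(0,I_n)$. As $(\Psi\Psi^\top\chi)_i=\chi_i-f_i\cdot\chi$, we have, uniformly in $i$,

$$v\cdot\xi_i=(1+o(1))\,\|\Gamma v\|\,(\chi_i+o(1)),\qquad |\chi_i|\le\sqrt{2\log n}. \tag{15}$$

Applied to a basis of $\mathbb R^r$, this gives $\max_i\|\xi_i\|=O(\varepsilon\sqrt{\log n})=O(1)$, which completes assertion 2).

**Step 6: assertion 3).** Let $k\in\{k_0,k_0+1\}$, so that $pt\le18\log n$. By (9) and (13), $q_l\to1$ whenever $\ell_l=1$. By (10), $Q_k\succeq P-o(1)I$. With $y=m_c-m_{c'}$, the difference in assertion 3) equals

$$\|y\|_{Q_k}^2+2y^\top Q_k\xi_i+o(1). \tag{16}$$

By passing to subsequences, it suffices to treat three cases.

*Case 1: (H1) holds and $\varepsilon^2\log n\to0$.* Here $\max_i\|\xi_i\|\to0$ and $\|y\|^2_{Q_k}\ge\delta^2-o(1)$, which suffices.

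*Case 2: (H2) holds.* Again $\max_i\|\xi_i\|\to0$. By (11), $a_{r+1}/a_1\le CN^{-\kappa}$, so (14) shows that $p$ is bounded. For $l\le r$, the numbers $q_l\ge(\omega_l/\omega_1)^p$ are then bounded away from zero. So is the smallest eigenvalue of $Q_k$, which suffices.

*Case 3: (H1) holds and $\varepsilon^2\log n$ is bounded away from zero.* The definition of $\varepsilon$ gives $n\lambda/N'\le C\log n$. Since $t\ge\frac13\min(1,n\lambda/N')$, (11) yields

$$\log(a_1/a_s)\le\log(1+Cn\lambda/N')\le Ct\log\log n.$$

On the other hand, $sq_s\le V_k\le\log n$ gives $p\log(a_1/a_s)\ge\frac12\log N$. Hence $pt\to\infty$ by (6). By (13), $q_l\to0$ whenever $\ell_l<1$, and so $Q_k\to P$. Applying (15) with $v=Py$ shows that (16) is at least

$$\|Py\|\big(\|Py\|-2\varepsilon\sqrt{2\log n}\big)-o(1)\ \ge\ \delta^2\Big(1-\sqrt{\tfrac{8}{8+\alpha}}\Big)-o(1).\qquad∎$$

## Appendix C. Proof of Theorem 1

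We work on the event of Lemma 1. Suppose that the state at iteration $k\le k_0+1$, centered and rescaled, has Gram matrix $G^{(k)}$. This is true for $k=0$. Let $L$ be a large constant.

**If $\theta_kV_k\ge L$, the next state has Gram matrix $G^{(k+1)}$.** The variance $V_k$ is the mean of the diagonal of $G^{(k)}$. By assertion 2), the left side of (4) is therefore at least $-C-4V_k/\log^2n$. This is at least $-\theta_kV_k$, so Proposition 1 applies.

**If $k\ge k_0$ and $\theta_kV_k\le1/L$, the next state satisfies Proposition 3.** Here $V_k\le\log n$, so assertion 2) gives

$$\|x_i-x_j\|^2=\|\zeta_i-\zeta_j\|_{Q_k}^2+2b_k\mathbf 1_{i\ne j}+O(1/\log n).$$

Replacing $\zeta_j$ by $m_{c(j)}$ costs $O(\|\zeta_j-m_{c(j)}\|)$. The single term $j=i$ contributes $O(\log n/\sqrt n)$ to the root mean square error. Thus Proposition 2 applies to every $i$, with

$$D_c=\|\zeta_i-m_c\|_{Q_k}^2+2b_k,\qquad e=C/\sqrt{\log n},\qquad \|\Sigma\|=1. \tag{17}$$

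Assertion 3) and $\theta_kV_k\le1/L$ give $\beta_{c(i)}=1$. Consequently, by (3),

$$\|x_i'-\bar x_{c(i)}\|\le\frac{C}{\theta_{\min}\sqrt{\log n}}=o\big(\sqrt{\theta_{\min}}\big).$$

Moreover $\|\bar x_c-\bar x_{c'}\|^2=\|m_c-m_{c'}\|^2_{Q_k}+o(1)$ lies between two positive constants. Since $\theta_{\max}\to0$, the conditions of Proposition 3 hold.

**Conclusion.** For $k<k_0$, we have $\theta_kV_k\ge\theta_{\min}\log n\ge L$, so the run reaches $G^{(k_0)}$. Both $k_0$ and $V_{k_0}$ are functions of the sample, and the levels are independent of it. Hence

$$\mathbb P\big(1/L<\theta_{k_0}V_{k_0}<L\big)\le\frac{2\log L}{\log(\theta_{\max}/\theta_{\min})}\to0.$$

If $\theta_{k_0}V_{k_0}\le1/L$, we are done. If $\theta_{k_0}V_{k_0}\ge L$, the run reaches $G^{(k_0+1)}$, where $\theta_{k_0+1}V_{k_0+1}\le(r+1)\theta_{\max}\le1/L$. In both cases Proposition 3 applies after at most $k_0+2$ iterations, and assertion 1) bounds this number. ∎

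## Appendix D. Proof of Theorem 2

Take $\sigma=1$ and $\mu=0$. In this appendix, $X$ and $M$ have the uncentered rows $x_i^\top$ and $m_{c(i)}^\top$. The matrix $S=M^\top M=n(I+o(1))$ is the same for all admissible labelings.

Given the labels, the columns of $X$ are independent $\mathcal N(0,I+\frac\lambda dMM^\top)$ vectors. By Woodbury's formula, the posterior probability of a labeling is an increasing function of $\operatorname{tr}(JF^\top F)$. Here $F=X^\top M$, and $J=I+o(1)$ is a multiple of $(\frac d\lambda I+S)^{-1}$.

Choose $c,c'$ such that $v=m_{c'}-m_c$ has norm $\delta$. Exchanging the true labels of a point $i$ of class $c$ and a point $j$ of class $c'$ changes the trace by

$$2(x_i-x_j)^\top FJv+\|x_i-x_j\|^2\,v^\top Jv. \tag{18}$$

Write $X=MS^{-1}F^\top+\Pi Z$, where $Z$ is the noise matrix and $\Pi$ projects orthogonally to the columns of $M$. The matrix $\Pi Z$ is independent of $F$. So there are independent standard Gaussians $\chi_i$ such that, uniformly in $i,j$,

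$$(x_i-x_j)^\top FJv=-v^\top S^{-1}F^\top FJv+\|FJv\|\,(\chi_i-\chi_j+o(1)).$$

The $d$ rows of $F$ are independent $\mathcal N(0,S+\frac\lambda dS^2)$ vectors, and $\sqrt d\le\varepsilon\lambda\sqrt n$. Hence, w.h.p. and uniformly in $i\ne j$,

$$S^{-1}F^\top F=dI+n\lambda(I+o(1)),\qquad \|FJv\|\sim n\lambda\varepsilon\delta,\qquad \|x_i-x_j\|^2=2d+o(n\lambda).$$

The terms $2d\,v^\top Jv$ cancel in (18), which therefore equals

$$2n\lambda\delta\,\big(\varepsilon(\chi_i-\chi_j)-\delta+o(1)\big).$$

The ratio of $\delta/(2\varepsilon)$ to $\sqrt{2\log n}$ tends to a limit smaller than one. The number of exchanges that increase the posterior thus tends to infinity in probability.

It follows that the posterior probability $p^*$ of the true labeling tends to zero in probability. If $p_{\max}$ is the largest posterior probability, then $\mathbb E\,p_{\max}^2\le\mathbb E\,p^*\to0$, because $\mathbb E\,p^*$ is the expected sum of the squared posterior probabilities. Any estimator finds the partition with probability at most $K!\,\mathbb E\,p_{\max}\to0$. ∎

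## Appendix E. Proof of Theorem 3

Take $\sigma=1$ and $\mu=0$. Each current point is a convex combination $\sum_jW_{ij}x_j^{(0)}$ of the sample, with $W=I$ initially. W.h.p., $x_i^{(0)}\cdot x_j^{(0)}=d\,\mathbf 1_{i=j}+o(d)$ uniformly. So there is $\eta=o(1)$ such that, at all times, the rows of $W$ satisfy

$$\big|\,\|x_i-x_l\|^2/d-\|W_i-W_l\|^2\big|\le\eta. \tag{19}$$

**Reduction to large bandwidths.** Nothing moves until a bandwidth with $h_k^2\ge(2-\eta)d$ is used. If this never happens, recovery fails. Otherwise, by the maximal inequality for non-negative supermartingales, $h_k^2$ later falls below $1.75\,d$ with probability at most $1.75/(2-\eta)=7/8+o(1)$. For a constant bandwidth, this probability is zero. It remains to show that recovery fails w.h.p. for every fixed bandwidth sequence with $h_k^2\ge1.75\,d$.

Call a row of $W$ *mixed* if all its entries are at most $0.8$. Its squared norm is then at most $0.68$. By (19), the corresponding point is within squared distance $1.69\,d$ of all others. All weights between it and other points are therefore at least $g_0=g(1.7/1.75)>0$.

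**Claim.** *W.h.p., all off-diagonal entries of $W$ are eventually at most $0.8$.*

Suppose that some off-diagonal entry ever exceeds $3/4$, and let $W_{lj}$ be the first to do so. Just before that update,

$$\sum_iw_{li}\,(W_{ij}-3/4)>0,$$

where $w_{li}\in[0,1]$ are the kernel weights and $w_{ll}=1$. The term $i=j$ is at most $1/4$, and all other terms are non-positive. Hence $1/2<W_{lj}\le3/4$, so row $l$ is mixed. Each $i$ with $W_{ij}<2/3$ then contributes less than $-g_0/12$. Thus all but at most $C_0=1+3/g_0$ entries of column $j$ lie in $[2/3,3/4]$.

Let $T$ be the first time at which some column $j$ has this last property. If $T=\infty$, the claim holds. Otherwise, let $I$ be the set of rows with $W_{ij}\in[2/3,3/4]$ at time $T$. Let $e_i$ be the distance from $W_{ij}$ to that interval, and let $E=\sum_ie_i$. At time $T$, $E\le C_0$.

As long as $e_i\le0.05$ on $I$, the rows of $I$ are mixed. Any updated row then has total weight at least $g_0n/2$, so its new value of $e_i$ is at most $2E/(g_0n)$.

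With simultaneous updates, one step therefore makes every $e_i$ at most $0.05$.

With single-point updates, $E$ grows by a factor of at most $1+2/(g_0n)$ per step. During the next $\lfloor\frac{g_0}4n\log n\rfloor$ steps, induction gives $E\le C_0\sqrt n$, and every updated row has $e_i=O(n^{-1/2})$. All rows outside $I$ are updated in this period with probability $1-O(n^{-g_0/4})$.

In both cases, all of column $j$ ends up in $[0.6,0.8]$. Averaging preserves this, so all rows stay mixed. The claim follows.

**Conclusion.** Under the claim, two distinct rows that are not mixed eventually have their large entries on the diagonal. Their squared distance is then at least $2(0.6)^2$. If exact recovery held, each class would thus contain a mixed row at every late time.

The $K$ distinct limits would then be within squared distance $1.69\,d$ of each other, and all weights would eventually be at least $g_0$. Take a point whose limit is a vertex of the convex hull of the limits. Each of its late updates would move it by an amount bounded away from zero. It is almost surely updated infinitely often, which contradicts convergence. ∎

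## Appendix F. Proof of Theorem 4

**The mixture.** Take $\sigma=1$, $r=1$, a unit vector $O$, and

$$\pi=(\tfrac15,\tfrac45),\qquad n_1=\lfloor n/5\rfloor,\qquad m=(2,-\tfrac12),\qquad \lambda=\tfrac{64}{25}\log n.$$

Let $p=3^k$ be the largest power of $3$ not exceeding $\log\log n$, and put $d=\lfloor\frac5{4\theta}(\lambda+1)^p\rfloor$. Then (6) holds, $d=n^{o(1)}$, and $\mathrm{SNR}\sim16\log n$.

The sample covariance matrix is w.h.p. within $O(n^{-1/3})$ of $I+\lambda OO^\top$. Hence $\theta V_k\to5/4$ and $k=k_0$. As in Appendix C, the run reaches $G^{(k_0)}$, and $Q_{k_0}\to1$.

**The resonant iteration.** The estimates (17) use only $V_k\le\log n$, so they hold here. Solving for the weights in Proposition 2 gives

$$x_i'=\bar x_2+\beta(\zeta_i)(\bar x_1-\bar x_2)+o(1),\qquad \beta(\zeta)=\min\Big\{1,\Big(\frac{16\zeta-7}{25}\Big)_+\Big\}.$$

Note that $\beta(2)=1$ and $\beta(-\frac12)=0$. Since $\varepsilon\sqrt{2\log n}\to5\sqrt2/8>0.88$, (15) provides w.h.p. a point $i_0$ of class 1 with $\zeta_{i_0}\le1.2$. For this point, $\beta(\zeta_{i_0})<0.49$.

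Define

$$J_1=\{i:\beta(\zeta_i)\ge0.51\},\qquad J_2=\{i:\beta(\zeta_i)\le0.49\}.$$

By assertion 2) of Lemma 1 and Chebyshev's inequality, each $J_c$ differs from class $c$ by $O(n/\log n)$ points. The points outside $J_1\cup J_2$ thus form a fraction $f=o(\theta)$ of the sample. Also $i_0\in J_2$.

The exact weights $\beta_c$ are Lipschitz functions of $\zeta_i$ with bounded constant, and the error in Proposition 2 is $O(1/\sqrt{\log n})$. The new classes therefore have root mean square radius $O(1/\sqrt{\log n})$, and their means are $\bar x_c'=\bar x_c+o(1)$. Apply Proposition 2 once more, with $D_c=\|x_i'-\bar x_c'\|^2$. The next iteration brings all of $J_c$ within $o(\sqrt\theta)$ of $\bar x_c'$.

**The error is permanent.** Let $D$ denote the current distance between the means of $J_1$ and $J_2$. The state now satisfies

$$\operatorname{diam}J_1,\ \operatorname{diam}J_2\le\tfrac14\sqrt\theta\,D,\qquad \operatorname{diam}\{x_1,\dots,x_n\}\le2D. \tag{20}$$

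We show that an iteration preserves (20). Under (20), $D^2/8\le V\le4D^2$.

For $i\in J_c$, equation (2) gives $2(\operatorname{diam}J_c)^2\le h_i^2\le C\theta D^2$. Such a point does not see the other set, and puts normalized weight $O(f)$ outside $J_c$. As in Proposition 3, the new diameter of $J_c$ is at most $\frac18\sqrt\theta D+O(fD)$. The distance $D$ changes by a factor $1+o(1)$.

Every remaining point has $h_i^2\le CD^2$. It puts normalized weight $O(f/\theta)=o(1)$ outside $J_1\cup J_2$, and so lands within $o(D)$ of the segment joining the two means.

These bounds are uniform over states satisfying (20), so (20) holds forever. The point $i_0$ therefore stays closer to the class-2 points of $J_2$ than to its own classmates in $J_1$. This rules out exact recovery. ∎

## References

[1] K. Fukunaga, L. Hostetler, The estimation of the gradient of a density function, with applications in pattern recognition, IEEE Trans. Inf. Theory 21 (1975).

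[2] Y. Cheng, Mean shift, mode seeking, and clustering, IEEE Trans. Pattern Anal. Mach. Intell. 17 (1995).

[3] I. Lapidot, Y. Sepulcre, T. Trigano, Stochastic mean-shift clustering, arXiv:2511.09202.

[4] T. Trigano, Y. Sepulcre, I. Lapidot, Doubly stochastic mean-shift clustering, arXiv:2602.15393.

[5] T.-L. Chen, On the convergence and consistency of the blurring mean-shift process, Ann. Inst. Statist. Math. 67 (2015).

[6] R. Yamasaki, T. Tanaka, Convergence analysis of blurring mean shift, arXiv:2402.15146.

[7] K. Huang, X. Fu, N. D. Sidiropoulos, On convergence of Epanechnikov mean shift, AAAI (2018).

[8] D. Pastor, E. Dupraz, I. Hbilou, G. Ansel, A novel theoretical analysis for clustering heteroscedastic Gaussian data without knowledge of the number of clusters, arXiv:2604.01943.

[9] S. Dasgupta, L. Schulman, A two-round variant of EM for Gaussian mixtures, UAI (2000).

[10] M. Ndaoud, Sharp optimal recovery in the two component Gaussian mixture model, Ann. Statist. 50 (2022).

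[11] X. Chen, Y. Yang, Cutoff for exact recovery of Gaussian mixture models, IEEE Trans. Inf. Theory 67 (2021).

[12] E. Abbe, J. Fan, K. Wang, An $\ell_p$ theory of PCA and spectral clustering, Ann. Statist. 50 (2022).

[13] D. Comaniciu, V. Ramesh, P. Meer, The variable bandwidth mean shift and data-driven scale selection, ICCV (2001).

[14] F. Nie, X. Wang, H. Huang, Clustering and projected clustering with adaptive neighbors, KDD (2014).

[15] A. Martins, R. Astudillo, From softmax to sparsemax: a sparse model of attention and multi-label classification, ICML (2016).

[16] M. Á. Carreira-Perpiñán, Fast nonparametric clustering with Gaussian blurring mean-shift, ICML (2006).

[17] D. Paul, Asymptotics of sample eigenstructure for a large dimensional spiked covariance model, Statist. Sinica 17 (2007).

[18] K. Davidson, S. Szarek, Local operator theory, random matrices and Banach spaces, Handbook of the Geometry of Banach Spaces I (2001).

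[19] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, Electron. Commun. Probab. 18 (2013).
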